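# Exact Convergence Rates of Finite-Horizon Convex Programs for Regular 4-Block Discrete-Time Mixed $\mathcal H_2/\mathcal H_\infty$ Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sznaier and Rotstein approximated the MIMO mixed $\mathcal H_2/\mathcal H_\infty$ problem by a convex program in $N$ Markov parameters, after moving the $\mathcal H_\infty$ constraint off the unit circle. Their prescription can require a horizon of order $\epsilon^{-1}\log(1/\epsilon)$ for accuracy $\epsilon$. We leave the constraint in place and study two programs: their truncated program, which then gives a lower bound, and the finite impulse response program, which gives a feasible controller. For every strictly feasible problem the two values differ by $O(N^{-2})$. If the problem is also regular, meaning that the $\mathcal H_2$ channel has full rank on the unit circle, we determine the exact rate. Either both errors decay geometrically, or both have exact order $N^{-(2k+1)}$ for an odd integer $k$ determined by the optimal closed loop. Every odd $k$ occurs. Thus a horizon $O(\epsilon^{-1/3})$ suffices for regular problems, and this exponent is sharp. The proof shows that their optimal solution is analytic across the circle except at finitely many frequencies.

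## 1. Introduction

The mixed $\mathcal H_2/\mathcal H_\infty$ problem asks for the best nominal performance compatible with a given robustness margin. One seeks a stabilizing controller that minimizes the $\mathcal H_2$ norm of one closed-loop channel, subject to an $\mathcal H_\infty$ bound on another. Much of the literature, from [4], [5] to the recent [6], replaces the cost by an upper bound. This paper concerns the true cost.

Sznaier and Rotstein [1, Theorem 2] (see also [2]) treated the general 4-block problem. They confine the closed-loop poles to a disk of radius $\delta<1$ and truncate the cost after $N$ terms. They then solve a finite-dimensional convex program and an unconstrained $\mathcal H_\infty$ problem. The true optimum is recovered as $\delta\to1$, with no rate given. Other convergent finite-dimensional schemes are due to Scherer [7] and to Hindi, Hassibi and Boyd [8]. Baratchart, Leblond and Seyfert [11] proved convergence for a related scalar problem.

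The rates in [12], [13] apply to an optimum that is exponentially stable or rational. However, Megretski [9] showed that an active constraint can force the optimum to have infinite order. The closest structural result is that of Malik, Kargin, Hajar and Hassibi [10]. For full-information problems with coinciding channels, they express the Lagrange multiplier through a pointwise maximum. For scalar disturbances they obtain a finite-dimensional description of the optimum. To our knowledge, neither the regularity of the general 4-block optimum nor the exact rate of these finite-dimensional schemes has been published.

Assuming strict feasibility, as in [1], we prove the following.

- The parameter $\delta$ can be dropped. Horizon $N$ gives a lower bound and a feasible controller whose costs differ by $O(N^{-2})$.
- For regular problems, the optimal Youla parameter has at most $O(n)$ singular frequencies, where $n$ is the plant order.
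- For regular problems, both errors either decay geometrically or have the same exact order, one of $N^{-3},N^{-7},N^{-11},\dots$

The two channels may have different inputs and outputs. We assume neither simple singular values nor strict complementarity.

The main new tool is a meromorphic matrix with real spectrum on the circle. Its positive eigenvalues describe the multiplier, and its negative eigenvalues describe the slack in the constraint. It plays the role of the maximum formula of [10]. We also use several classical devices: difference quotients, Jackson kernels, analytic reflection, an argument of compensated compactness type, and gluing by Cauchy integrals as in the Ramis–Sibuya theorem.

## 2. Preliminaries

### 2.1. Notation

The variable $z$ is the unit delay, the reciprocal of the variable in [1]. Thus $\mathcal H_\infty$ consists of bounded analytic matrix functions in the unit disk. Functions on the circle $\mathbb T$ are also written as functions of $\theta$, where $z=e^{i\theta}$. An unmarked integral is the mean over $\mathbb T$, and $\hat f(n)$ is a Fourier coefficient.

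We write $|\cdot|$ for the spectral norm, $\sigma_j$ for the singular values, $\langle f,g\rangle=\operatorname{Re}\int\operatorname{tr}f^*g$, and $\|f\|_2^2=\langle f,f\rangle$. Rational functions are understood to have no poles on $\mathbb T$, and their adjoints are continued off $\mathbb T$ as rational functions. Constants in $O$, $\lesssim$ and $\asymp$ may depend on the plant, and $N$ is always large.

The projection $\pi_N$ keeps the coefficients $0,\dots,N-1$, and
$$e_N(f)^2=\sum_{|n|\ge N}\|\hat f(n)\|_F^2 .$$
The Sobolev space $\mathcal W=\{f:\sum n^2|\hat f(n)|^2<\infty\}$ is an algebra of continuous functions with absolutely summable coefficients.

Fix a smooth real even function $\psi$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. For a function $f$ on $\mathbb T$, put
$$f_N=\sum_n\psi(n/N)\hat f(n)z^n .$$
The maps $f\mapsto f_N$ are uniformly bounded on $\mathcal L_\infty$.

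### 2.2. Problem Transformation

In terms of the Youla parameter, the two channels are
$$T(Q)=T_{11}+T_{12}QT_{21},\qquad V(Q)=V_{11}+V_{12}QV_{21},$$
with stable real rational coefficients. Throughout, as in [1], $T_{12}$ is inner, $T_{21}$ is co-inner, and the problem is *strictly feasible*: $\|T(Q)\|_\infty<1$ for some stable rational $Q$, and hence for some polynomial $Q$. Call $Q\in\mathcal H_\infty$ *feasible* if $\|T(Q)\|_\infty\le1$.

**Problem 1.** Find $J^o=\min\{J(Q):Q\text{ feasible}\}$, where $J(Q)=\|V(Q)\|_2^2$.

The feasible set is bounded and weak* compact, so a minimizer $Q^o$ exists. Put $V^o=V(Q^o)$. By convexity, every feasible closed loop $V$ satisfies
$$\langle V^o,V-V^o\rangle\ge0,\qquad \|V-V^o\|_2^2\le\|V\|_2^2-J^o.\tag{1}$$

**Problem 2.** Find
$$L_N=\min\{\|\pi_NV(Q)\|_2^2:Q\text{ feasible}\},$$
$$U_N=\min\{J(Q):Q\text{ a feasible polynomial of degree}<N\}.$$

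Both sequences are monotone, and $L_N\le J^o\le U_N$. The first is the program of [1, Theorem 2] with $\delta=1$. It involves only $N$ coefficients of $Q$, and their extendability to a feasible $Q$ is a matrix norm inequality ([3]; [1, Theorem 1]). The second is a semidefinite program [8]. We allow complex coefficients. Averaging $Q(z)$ with $\overline{Q(\bar z)}$ shows that this changes none of the values.

**Definition 1.** The problem is *regular* if $V_{12}$ has full column rank and $V_{21}$ has full row rank everywhere on $\mathbb T$. In that case $Q^o$ is unique, and it is continuous by Lemma 2 below. The *contact index* is the least odd integer $k$ such that, for some $j$ and $\theta_0$,
$$1-\sigma_j\big(T(Q^o)(\theta)\big)\asymp|\theta-\theta_0|^k$$
as $\theta\to\theta_0$ from one side. The index is $\infty$ if there is no such integer.

**Remark 1.** If a feasible $Q$ is uniformly within $\eta$ of a trigonometric polynomial of degree $N$, then $U_{2N}\le J(Q)+O(\eta)$. Indeed, $\|Q_{2N}-Q\|_\infty\lesssim\eta$. A convex combination of $Q_{2N}$ with a fixed strictly feasible polynomial, the latter having weight $O(\eta)$, is therefore feasible.

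We now make the standard reduction to one block. On $\mathbb T$, multiplication by rational unitary matrices brings $T(Q)$ to the form
$$\begin{bmatrix}G_{11}+Q&G_{12}\\G_{21}&G_{22}\end{bmatrix},$$
with rational $G_{ij}$ and $|G_{22}|<1$. In the inequality $\begin{bmatrix}I&T\\T^*&I\end{bmatrix}\ge0$, take the Schur complement of $\begin{bmatrix}I&G_{22}\\G_{22}^*&I\end{bmatrix}$.

The result has off-diagonal block $Q+R_0$, with $R_0$ rational. Its diagonal blocks are rational, independent of $Q$, and positive definite by strict feasibility. Factor them as $W_1W_1^*$ and $W_2^*W_2$, with $W_i^{\pm1}$ stable and rational, and put $X=W_1^{-1}(Q+R_0)W_2^{-1}$. Problem 1 becomes
$$\min\|V_0+AXB\|_2^2\quad\text{subject to}\quad X\in R+\mathcal H_\infty,\quad\|X\|_\infty\le1,\tag{2}$$
where $R$, $V_0$, $A=V_{12}W_1$ and $B=W_2V_{21}$ are rational.

These steps are congruences with bounded inverses. So the numbers $1-\sigma_j(T)$ and $1-\sigma_j(X)$ that approach zero are comparable. Regularity means that
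$$D=A^*A>0,\qquad E=BB^*>0\qquad\text{on }\mathbb T .$$

We use the following form of the suboptimal Nehari theorem [14], [15]. Since $\operatorname{dist}(R,\mathcal H_\infty)<1$, there is a rational matrix $[\Phi_{ij}]$, preserving the form $\operatorname{diag}(I,-I)$ on $\mathbb T$, such that the feasible points of (2) are exactly
$$X=\Phi_\theta(S):=(\Phi_{11}S+\Phi_{12})(\Phi_{21}S+\Phi_{22})^{-1},\qquad S\in\mathcal H_\infty,\quad \|S\|_\infty\le1.$$
For every contraction $S$, the matrix $W=\Phi_{21}S+\Phi_{22}$ is invertible and
$$W^*(I-X^*X)W=I-S^*S.\tag{3}$$
The inverse map has the same form, so $S$ is a smooth function of $(\theta,X)$.

## 3. Problem Solution

The argument has four parts:

i) an averaging argument gives the rate $N^{-2}$ (Lemma 1);

ii) for regular problems, the multiplier and the slack are described by the roots of a polynomial with rational coefficients (Lemmas 2 and 3);

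iii) these roots determine the smoothness of the optimum (Theorem 1);

iv) positive approximations of the slack and the multiplier give a controller and a matching lower bound (Lemmas 7–9 and Theorem 2).

### 3.1. A Bound Without Regularity

**Lemma 1.** *$V^o\in\mathcal W$ and $U_N-L_N=O(N^{-2})$.*

*Proof.* For a constant contraction $S$, put $\mathcal V(\theta,S)=V_0+A\Phi_\theta(S)B$. By compactness, $\Phi_\theta(S)$ and $\mathcal V(\theta,S)$ extend holomorphically in $\theta$ to a strip, with bounds uniform in $S$.

Let $S(\theta)$ be the parameter of an optimum. The closed loop $V^t(\theta)=\mathcal V(\theta,S(\theta-t))$ is feasible. Its cost $\int\|\mathcal V(\theta+t,S(\theta))\|_F^2$ is smooth in $t$ and minimal at $t=0$. By (1), $\|V^t-V^o\|_2\lesssim|t|$. Also $\|V^t-V^o(\cdot-t)\|_\infty\lesssim|t|$. Hence
$$\|V^o(\cdot-t)-V^o\|_2\lesssim|t|,\tag{4}$$
which gives $V^o\in\mathcal W$.

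Now let $S'$ and $V'$ be the parameter and closed loop of a minimizer for $L_N$. Let $\kappa\ge0$ be an even Jackson kernel of degree less than $N/2$, with $\int\kappa=1$ and $\int t^2\kappa(t)\lesssim N^{-2}$ over $[-\pi,\pi]$. The average over $t$,
$$X''(\theta)=\int\kappa(t)\,\Phi_\theta(S'(\theta-t))=\int\kappa(\theta-t)\,\Phi_\theta(S'(t)),$$
is feasible. By Taylor's formula, its closed loop is $V''=\kappa*V'+e$, where
$$e=\int t\kappa(t)V_1(\cdot-t)+O(N^{-2}),\qquad V_1(\theta)=(\partial_1\mathcal V)(\theta,S'(\theta)).$$
Thus $\|e\|_2\lesssim N^{-1}$. Since $\int t\kappa=0$, (4) also gives $|\langle V^o,e\rangle|\lesssim N^{-2}$.

Put $g=\|V''\|_2^2-J^o\ge0$. Using (1),
$$L_N\ge\|\kappa*V'\|_2^2\ge J^o+g-O(\sqrt g/N)-O(N^{-2})\ge J^o+g/2-O(N^{-2}).$$
So both $g$ and $J^o-L_N$ are $O(N^{-2})$.

The second formula for $X''$ shows that its Youla parameter has coefficients $O(Ne^{a(N/2-n)})$, for a fixed $a>0$. Its tail beyond $N$ is geometrically small, and Remark 1 completes the proof. □

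### 3.2. The Multiplier and Its Spectrum

From here through Lemma 9 the problem is regular, $X$ is the optimum of (2), and $\Delta=I-X^*X$.

**Lemma 2.** *$X\in\mathcal W$, and there is $\Lambda\in\mathcal W$ with $\Lambda\ge0$ and $\Lambda\Delta=0$ such that*
$$Z:=EX^*D+\Lambda X^*\in-BV_0^*A+z\mathcal H_\infty.\tag{5}$$
*For every $X'=X+\xi$ with $\xi\in\mathcal H_\infty$,*
$$J(X')-J^o=\|A\xi B\|_2^2+\int\operatorname{tr}\Lambda\xi^*\xi+\int\operatorname{tr}\Lambda(I-X'^*X').\tag{6}$$

*Proof.* By Lemma 1, $X=D^{-1}A^*(V^o-V_0)B^*E^{-1}\in\mathcal W$.

Put $\Gamma=A^*V^oB^*$ and $\mathcal N=\{Y\in\mathcal L_1:(\Gamma+Y)^*\in z\mathcal H_1\}$. Let $\|Y\|_1$ be the mean of the trace norm. The minimax theorem gives
$$\inf_{Y\in\mathcal N}\big(\|Y\|_1-\langle Y,X\rangle\big)=\max_{\|X'\|_\infty\le1}\ \inf_{Y\in\mathcal N}\langle Y,X'-X\rangle=0.$$
Indeed, the inner infimum is $-\infty$ unless $X'$ is feasible, and then it equals $-\langle\Gamma,X'-X\rangle\le0$.

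Let $X_c$ be rational and strictly feasible. On $\mathcal N$, the minimized functional differs by a constant from $\|Y\|_1-\langle Y,X_c\rangle$. The latter is coercive and weak* lower semicontinuous on measures. By the F. and M. Riesz theorem, a weak* limit of a minimizing sequence lies in $\mathcal N$. So the infimum is attained at some $Y$.

Almost everywhere, $\operatorname{Re}\operatorname{tr}Y^*X$ equals the trace norm of $Y$. A singular value decomposition gives $Y=X\Lambda$, with $\Lambda=(Y^*Y)^{1/2}$ and $\Lambda\Delta=0$. This proves (5) with $\mathcal H_1$ in place of $\mathcal H_\infty$. Moreover,
$$ZX=\Lambda+EX^*DX.\tag{7}$$

A real function that is the sum of an $\mathcal H_1$ function and a rational function is rational, because its negative Fourier coefficients determine its positive ones. This applies to $\operatorname{tr}ZX$, so $\Lambda$ is bounded. By (7), the negative-frequency part of $\Lambda$ lies in $\mathcal W$. Since $\Lambda$ is Hermitian, $\Lambda\in\mathcal W$.

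Finally, (6) follows by expanding the cost and using $\langle\Gamma+X\Lambda,\xi\rangle=0$ and $\Lambda\Delta=0$. □

Put $\tilde\Lambda=X\Lambda X^*$ and $\tilde\Delta=I-XX^*$, so that $\tilde\Lambda\tilde\Delta=0$. The matrices $C=X^*D^{-1}X+\Delta$ and $\tilde C=XE^{-1}X^*+\tilde\Delta$ are continuous and positive definite on $\mathbb T$. Define
$$M=ZD^{-1}X-E,\qquad\tilde M=XE^{-1}Z-D.$$
These are meromorphic in the disk and continuous up to $\mathbb T$. On $\mathbb T$, substituting (5) gives
$$M=\Lambda C-E\Delta,\qquad\tilde M^*=\tilde\Lambda\tilde C-D\tilde\Delta.\tag{8}$$

Let $\nu$ be the total number of poles in the disk of $R$, $BV_0^*A$, $D^{-1}$ and $E$, counted by McMillan degree. These matrices arise from the plant by a fixed number of sums, products, adjoints, inverses, unitary completions and spectral factorizations. Hence $\nu$ is at most a constant times the plant order.

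**Lemma 3.** *On $\mathbb T$, the matrix $M$ is diagonalizable, with real spectrum and uniformly bounded spectral projectors. Its positive eigenvalues and their eigenspaces are those of $\Lambda C$. Its negative eigenvalues, with multiplicities, are those of $-E\Delta$. The corresponding statements hold for $\tilde M^*$. The characteristic polynomials of $M$ and $\tilde M$ have rational coefficients, of degree at most $2\nu$ in the case of $M$.*

*Proof.* Since $\Delta\Lambda=0$,
$$(x+E\Delta)(x-\Lambda C)=x(x-M).$$
Taking determinants identifies the eigenvalues.

Write $\Lambda C=\sum\alpha F_\alpha$ and $E\Delta=\sum\beta G_\beta$ for the spectral decompositions, where $\alpha,\beta\ge0$. The projectors are orthogonal for the inner products defined by $C$ and $E^{-1}$ respectively, so they are uniformly bounded. Inverting the identity above gives
$$(x-M)^{-1}=\sum_{\alpha,\beta}\frac{x}{(x-\alpha)(x+\beta)}F_\alpha G_\beta .$$
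All poles are simple, and whenever $f(0)=0$,
$$f(M)=\sum_{\alpha+\beta>0}\frac{\alpha f(\alpha)+\beta f(-\beta)}{\alpha+\beta}F_\alpha G_\beta.\tag{9}$$
This bounds the projectors of $M$ and identifies its positive eigenspaces. The same argument applies to $\tilde M^*$.

The characteristic coefficients are real on $\mathbb T$ and have finitely many poles in the disk. By reflection they are rational. A minor of $M$ is a sum of products of minors of $Z$, $D^{-1}$, $X$ and $E$, so it has at most $\nu$ poles in the disk. Reflection doubles this bound. □

Rellich's theorem [16] states that a monic real-rooted polynomial whose coefficients are analytic in one real parameter has locally analytic roots. Thus the eigenvalues of $M$ and $\tilde M$ are analytic near each point of $\mathbb T$. We call these functions *roots*. The *order* of a root is its order of vanishing at the point considered. A *corner* is a point where some root of $M$ has odd order.

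Three consequences will be used.

- There are at most $2\nu$ corners. Each is a zero of the last characteristic coefficient that does not vanish identically.
- The least odd order of a root, over all points of $\mathbb T$, is the contact index. Indeed, a root of odd order is negative on one side, and the ordered eigenvalues of $E\Delta$ and $\Delta$ are comparable.
- On each side of any point, the positive roots of $M$ and $\tilde M$ have the same orders, with multiplicities. So do their negative roots of positive order. This holds because $\Lambda,\tilde\Lambda$ have the same nonzero eigenvalues, and $\Delta,\tilde\Delta$ have the same eigenvalues other than $1$.

### 3.3. Smoothness of the Optimal Solution

Fix $\theta_0$ and use the coordinate $z=e^{i(\theta_0+w)}$, writing $t$ for real $w$. Let $k$ be any odd integer such that no root has odd order less than $k$ at this point.

Let $\Omega=\{|w|<r,\ \operatorname{Im}w>0\}$. Choose $r$ so small that $\bar\Omega$ contains no poles. We also require that, on $0<|w|\le r$, distinct roots of the same matrix do not meet and nonzero roots do not vanish.

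For each distinct root $\tau$ of $M$, the Riesz projector $\Pi_\tau(w)$ is holomorphic in $\Omega$ and continuous on $\bar\Omega\setminus\{0\}$. It grows at most like a power of $1/|w|$, because the roots are separated by a power of $|w|$. By Lemma 3 it is bounded on $\partial\Omega\setminus\{0\}$. The Phragmén–Lindelöf principle shows that *$\Pi_\tau$ is bounded in $\Omega$*. The identity $M\Pi_\tau=\tau\Pi_\tau$ extends from the diameter to $\Omega$. The same facts hold for $\tilde M$.

We next show that the boundary eigenspaces oscillate little on suitable scales. Every sequence $w_n\to0$ in $\Omega$ is said to have *type $0$*. It also has *type $+$* if $\arg w_n\to0$, and *type $-$* if $\arg w_n\to\pi$. For types $\pm$, all finite orders of roots are called *admissible*. For type $0$, only those below $k$ are admissible, and these are even.

For real $t\ne0$, let $F^l(t)$ be the sum of the $F_\alpha$ belonging to positive roots of order $l$. Let $G^l(t)$ be the sum of the $G_\beta$ belonging to negative roots of order $l$. Define $\tilde F^l,\tilde G^l$ in the same way from $\tilde\Lambda\tilde C$ and $D\tilde\Delta$. Extend these functions by zero to the rest of $\partial\Omega$.

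**Lemma 4.** *Let $w_n$ have a given type, and let $\omega_n$ be harmonic measure on $\partial\Omega$ at $w_n$. Along a subsequence, for every admissible $l$, each of $F^l,G^l,\tilde F^l,\tilde G^l$ differs from a constant matrix by $o(1)$ in $\mathcal L_2(\omega_n)$.*

*Proof.* The measures $\omega_n$ concentrate at $0$, and on the corresponding side of $0$ for types $\pm$. All functions below are bounded, and $o(1)$ refers to $\mathcal L_2(\omega_n)$.

We use induction over the admissible orders. Suppose that $F=\sum_{i<l}F^i$ and $G=\sum_{i<l}G^i$ tend to constants. Put
$$\lambda=|t|^{-l}(I-F)\Lambda,\qquad s=|t|^{-l}\Delta(I-G),\qquad P=(I-F)(I-G).$$
The matrices $\lambda,s$ are bounded and positive semidefinite, and $s\lambda=0$. From $G\Lambda=0$, $\Delta F=0$ and $GF=0$ we obtain
$$P^2=P,\qquad GP=PF=0,\qquad P\lambda=\lambda,\qquad sP=s.$$

The function
$$K(w)=(\pm w)^{-l}\sum_{\operatorname{ord}\tau\ge l}\tau(w)\Pi_\tau(w)$$
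is bounded and holomorphic. We take the minus sign only for type $-$. Then $(\pm t)^l=|t|^l$ outside a set whose measure tends to zero.

Evaluate $K$ by (9). A term in which both $\alpha$ and $\beta$ have order at least $l$ has coefficient $|t|^{-l}(\alpha-\beta)$. Every other term is $O(t)$. Hence
$$K=\lambda C(I-G)-(I-F)Es+o(1),\qquad PKP=\lambda CP-PEs+o(1).$$

Write the constant limit of $P$ as $uv^*$, with $v^*u=I$. Set $\lambda'=v^*\lambda v$ and $s'=u^*su$. Then
$$\lambda=u\lambda'u^*+o(1),\qquad s=vs'v^*+o(1),\qquad\operatorname{tr}\lambda's'=o(1),$$
$$v^*Ku=\lambda'C'-E's'+o(1),$$
where $C'=u^*C(0)u>0$ and $E'=v^*E(0)v>0$.

Map $\Omega$ conformally onto the disk, sending $w_n$ to the origin. Denote means by a bar and negative-frequency parts by a subscript minus. Since $K_-=0$, we have $\lambda'_-=E's'_-C'^{-1}+o(1)$. The means of $\lambda',s'$ are positive semidefinite. Parseval's identity therefore gives, for some $c>0$,
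$$o(1)=\int\operatorname{tr}\lambda's'\,d\omega_n=\operatorname{tr}\bar\lambda'\bar s'+2\langle\lambda'_-,s'_-\rangle\ge c\|s'_-\|_2^2-o(1).$$
Thus $s'_-$ and $\lambda'_-$ tend to zero. Since $s',\lambda'$ are Hermitian, they tend to constants along a subsequence. So do $s$ and $\lambda$.

The eigenvalues of $\lambda C$ and $Es$ that come from roots of order $l$ are bounded away from zero, and the others are $O(t)$. So $F^l=\phi(\lambda C)$ and $G^l=\phi(Es)$ near $t=0$, for a fixed continuous function $\phi$. This completes the induction.

For $\tilde M^*$, which is antiholomorphic, use positive frequencies instead. □

For $\bullet\in\{+,-,0\}$, let $\Pi^\bullet$ be the sum of the $\Pi_\tau$ over the positive roots of admissible order. Positivity refers to $t>0$ for types $+$ and $0$, and to $t<0$ for type $-$. Every term of $\Pi^0$ occurs in both $\Pi^\pm$, and the remaining terms have order at least $k$.

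Define $\tilde\Pi^\bullet$ in the same way from $\tilde M$. It has the same rank as $\Pi^\bullet$. Let $b$ and $\tilde b$ have as columns orthonormal bases of $\operatorname{ran}\Pi^\bullet$ and $\operatorname{ran}(\tilde\Pi^\bullet)^*$.

**Lemma 5.** *There is $\varphi>0$ such that, for small $|w|$, the matrices $\tilde b^*XE^{-1}b$ and $\tilde b^*D^{-1}Xb$ have bounded inverses on $\Omega^\bullet$, where*
$$\Omega^+=\{0<\arg w<\varphi\},\qquad\Omega^-=\{\pi-\varphi<\arg w<\pi\},\qquad\Omega^0=\Omega .$$

*Proof.* Otherwise a smallest singular value tends to zero along a sequence $w_n$ of type $\bullet$. Let $F$ and $\tilde F$ be the sums of the $F^l$ and $\tilde F^l$ over the admissible orders. By Lemma 4 we may assume that they tend to constant projectors $F_\infty$ and $\tilde F_\infty$.

Let $\mathcal S(t)\subset\ker\Delta(t)$ be the spectral subspace of $\Lambda(t)$ for its $\operatorname{rank}F$ largest eigenvalues. For types $\pm$, the ranges of $F$ and $\tilde F$ are exactly $\mathcal S$ and $X\mathcal S$.

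For type $0$ this holds up to an angle $O(t)$. Indeed, the remaining eigenvalues of $\Lambda$ are $O(|t|^k)$, whereas each term of $F$ satisfies $F_\alpha=\alpha^{-1}\Lambda CF_\alpha$ with $\alpha\gtrsim|t|^{k-1}$. The same reasoning applies with tildes. In all cases, therefore,
$$\mathcal S_\infty:=\operatorname{ran}F_\infty\subset\ker\Delta(0),\qquad\operatorname{ran}\tilde F_\infty=X(0)\mathcal S_\infty.$$

By Lemma 3, $(I-F)\Pi^\bullet=0$ on the relevant part of the diameter. Since $\Pi^\bullet$ is bounded and holomorphic,
$$(I-F_\infty)\Pi^\bullet(w_n)=\int(I-F_\infty)\Pi^\bullet\,d\omega_n\to0.$$
The ranks agree, so $\operatorname{ran}\Pi^\bullet(w_n)\to\mathcal S_\infty$. Likewise, $\operatorname{ran}\tilde\Pi^\bullet(w_n)^*\to X(0)\mathcal S_\infty$.

We can thus choose the bases so that $b\to b_\infty$ and $\tilde b\to\tilde b_\infty=X(0)b_\infty$. The two matrices converge to $b_\infty^*E(0)^{-1}b_\infty$ and $\tilde b_\infty^*D(0)^{-1}\tilde b_\infty$. Both limits are positive definite, a contradiction. □

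Let $\mathcal C^k$ be the class of $C^{k-1}$ functions on $\mathbb T$ that are smooth outside a finite set and satisfy, in a coordinate $t$ centered at each exceptional point,
$$|f^{(j)}(t)|\lesssim_j|t|^{k-j}\quad(j>k),\qquad|f^{(k)}(t)-f^{(k)}(-t)|\lesssim1.\tag{10}$$
Typical singularities are $|t|^k$ and $t^k\log|t|$.

**Theorem 1.** *For a strictly feasible regular problem, $X$, $Z$ and $Q^o$ extend analytically across $\mathbb T$ except possibly at the corners, of which there are at most $2\nu$. If the contact index $k$ is finite, then $X,Z\in\mathcal C^k$.*

*Proof.* Keep the local notation, and shrink $r$ as needed. On $\Omega^\bullet$ define
$$\Theta^\bullet=b(\tilde b^*XE^{-1}b)^{-1}\tilde b^*,\qquad\Theta_1^\bullet=b(\tilde b^*D^{-1}Xb)^{-1}\tilde b^*,\qquad\Xi^\bullet=\Theta^\bullet\tilde M.$$
These are zero when $\Pi^\bullet=0$, and they are bounded by Lemma 5. They do not depend on the bases chosen for the column space of $\Pi^\bullet$ and the row space of $\tilde\Pi^\bullet$, so they are holomorphic. Omitting the superscript,
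$$\Pi\Theta=\Theta=\Theta\tilde\Pi,\qquad\Theta XE^{-1}\Pi=\Pi,\qquad\tilde\Pi XE^{-1}\Theta=\tilde\Pi=\tilde\Pi D^{-1}X\Theta_1.\tag{11}$$

On the real side of $\Omega^\pm$ we have $\operatorname{ran}b=\operatorname{ran}\Lambda$ and $\operatorname{ran}\tilde b=X\operatorname{ran}\Lambda$. Hence $\Theta^\pm\tilde\Delta=0$, $\Delta\Theta_1^\pm=0$, and $\Pi^\pm\Lambda X^*=\Lambda X^*=\Lambda X^*\tilde\Pi^\pm$. Also
$$\tilde M=XE^{-1}\Lambda X^*-\tilde\Delta D,\qquad M=\Lambda X^*D^{-1}X-E\Delta .$$
With (11), these give
$$\Xi^\pm=\Lambda X^*=M\Theta_1^\pm\quad\text{on the real side}.\tag{12}$$
By uniqueness, $\Xi^\pm=M\Theta_1^\pm$ throughout $\Omega^\pm$. Therefore
$$(I-\Pi^0)\Xi^\pm=(\Pi^\pm-\Pi^0)M\Theta_1^\pm=O(|w|^k).$$
Using this, (11), and $\Theta^0=\Theta^0\tilde\Pi^\pm$, we obtain
$$\Pi^0\Xi^\pm=\Theta^0XE^{-1}\Pi^0\Xi^\pm=\Theta^0XE^{-1}\Theta^\pm\tilde M+O(|w|^k)=\Xi^0+O(|w|^k).$$
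Thus
$$\Xi^\pm-\Xi^0=O(|w|^k)\quad\text{on }\Omega^\pm.\tag{13}$$

Let $f(w)$ be either $X(\bar w)^*$ or $Z(\bar w)^*$, which is holomorphic in the lower half-disk. By (5), (12) and Morera's theorem, $f$ continues into $\Omega^\pm$ as
$$E^{-1}(Z-\Xi^\pm)D^{-1}\qquad\text{or}\qquad DXE+X\Xi^\pm X,$$
respectively. Let $g$ be the same expression with $\Xi^0$. It is bounded and holomorphic in the upper half-disk, and $f-g=O(|w|^k)$ on the overlaps.

Cut a small disk along the radii with arguments $\varphi/2$ and $\pi-\varphi/2$. Apply Cauchy's formula to $f$ on the larger sector and to $g$ on the smaller one, and add. For small $w\ne0$ with $\operatorname{Im}w\le0$, this expresses $f(w)$ as a function holomorphic at $0$ plus the Cauchy integrals of $\pm(f-g)$ along the two radii. Hence, for $j>k$,
$$|f^{(j)}(w)|\lesssim1+\int_0^r\frac{x^k\,dx}{(x+|w|)^{j+1}}\lesssim|w|^{k-j}.$$
Integration along radii and lower semicircles gives $C^{k-1}$ regularity and the second condition in (10).

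At a corner, take $k$ to be the contact index. At any other point, take $k$ larger than all finite orders there. Then $\Xi^\pm=\Xi^0$, the two integrals vanish, and $f$ is analytic at $0$. □

### 3.4. Handling the $\mathcal H_\infty$ Constraint

Assume that the contact index $k$ is finite. Put
$$\varepsilon_N=N^{-2k-1},\qquad\eta_{k,m}=N^{-k}(1+Nd)^{-m},$$
where $d$ is the distance to the exceptional set. For a family $f'$ depending on $N$, write $f'\approx f$ if
$$\|f'-f\|_\infty\lesssim N^{-k},\qquad\|f'-f\|_2^2\lesssim\varepsilon_N.$$
This relation is preserved by smooth pointwise operations.

**Lemma 6.** *Let $f\in\mathcal C^k$.*

*(i) Every smooth function of $(\theta,f)$ belongs to $\mathcal C^k$.*

*(ii) If $k\ge3$ and $f=O(t^2)$, then $f/(2-2\cos t)$ is of class $\mathcal C^{k-2}$ near $0$.*

*(iii) For every $m$, $|f_N-f|\lesssim_m\eta_{k,m}$. In particular, $f_N\approx f$.*

*Proof.* By (10), $f^{(k)}=O(\log(1/|t|))$.

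(i) Apply the chain rule. Derivatives of $f$ of order $i<k$ are bounded, and those of order $i\ge k$ are $O(|t|^{k-i-1/2})$. So in a derivative of order $j>k$, every term not containing $f^{(j)}$ is $O(|t|^{k-j})$. The remaining term is covered by (10). In order $k$, the only possibly unbounded term is $f^{(k)}$ times a Hölder continuous coefficient. This gives the second condition in (10).

(ii) Differentiate $f(t)/t^2=\int_0^1(1-x)f''(xt)\,dx$ and use (10).

(iii) The function $f_N$ is the convolution of $f$ on $\mathbb R$, at scale $1/N$, with a Schwartz kernel that reproduces polynomials. After a partition of unity, assume that $0$ is the only exceptional point and that $|\theta|$ is small.

Put $\rho=\max(|\theta|,1/N)$. Let $p$ be the polynomial of degree at most $k$ that matches the derivatives of $f$ of order less than $k$ at $0$ and has $p^{(k)}=f^{(k)}(\rho)$. By (10), $|(f-p)^{(k)}(t)|\lesssim1+|\log(|t|/\rho)|$ for $|t|\le\pi$. Consequently,
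$$|f-p|(t)\lesssim\rho^k(1+|t|/\rho)^{k+1}\quad\text{on }\mathbb R.$$
This settles the case $|\theta|\le1/N$.

Otherwise, $(f-p)^{(j)}=O(\rho^{k-j})$ on $|t-\theta|\le\rho/2$ for every $j$. Subtracting also the Taylor polynomial of $f-p$ at $\theta$, of degree $m+k$, leaves a remainder $O(\rho^k(|t-\theta|/\rho)^{m+k+1})$ on $\mathbb R$. Convolution gives the claim. □

By Theorem 1, (7) and part (i), the functions $\Lambda$, $\Delta$, the optimal parameter $S$, and $W^{\pm1}$ in (3) all belong to $\mathcal C^k$. The smoothing $f\mapsto f_N$ need not preserve positivity. The next lemma restores positivity while nearly preserving $\Lambda\Delta=0$.

**Lemma 7.** *There are positive semidefinite trigonometric polynomials $\Lambda^{(N)}\approx\Lambda$ and $\Delta^{(N)}\approx\Delta$, of degree $O(N)$, such that*
$$\int\operatorname{tr}\Lambda^{(N)}\Delta+\int\operatorname{tr}\Lambda\Delta^{(N)}\lesssim\varepsilon_N.$$

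*Proof.* We first prove a local statement by induction on odd $k$. Suppose that $\Lambda,\Delta\ge0$ are of class $\mathcal C^k$ near $0$ and that $\Lambda\Delta=0$. Suppose also that each ordered eigenvalue of $\Lambda+\Delta$ is either $O(|t|^k)$ or $\asymp|t|^l$ for an even $l<k$. We claim that, for every $m$, there are uniformly bounded positive semidefinite trigonometric polynomials of degree $O(N)$ with
$$|\Lambda^{(N)}-\Lambda|\lesssim\eta_{k,m},\qquad\operatorname{tr}\Lambda^{(N)}\Delta\lesssim\eta_{2k,m}\tag{14}$$
on a fixed neighborhood of $0$, where $d=|t|$.

Let $P$ be the orthogonal spectral projector of $\Lambda+\Delta$ for the eigenvalues that vanish at $0$, and let $F=((I-P)\Lambda)^{1/2}$. Near $0$ both are smooth functions of $\Lambda-\Delta$, so they are of class $\mathcal C^k$. Moreover,
$$\Lambda=F^2+P\Lambda P,\qquad\Delta F=0,\qquad\Delta P\Lambda=0.$$
Before smoothing a locally defined function, we multiply it by a nonnegative cutoff equal to $1$ near $0$. In both cases below we use
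$$\operatorname{tr}F_N^2\Delta=\|\Delta^{1/2}(F_N-F)\|_F^2\lesssim\eta_{2k,m}.$$

*The case $k=1$.* Put $\eta=\eta_{1,m+1}$. Convolving $\eta$ with a normalized high power of the Fejér kernel gives a trigonometric polynomial $q\asymp\eta$ of degree $O(N)$. Scale $q$ so that $q\ge|\Lambda_N-\Lambda|$, and set
$$\Lambda^{(N)}=F_N^2+P_N(\Lambda_N+qI)P_N\ge0.$$
The first bound in (14) follows from Lemma 6. For the second, note that $\Lambda_N+qI\le\Lambda+2qI$ and $|\Delta P|\lesssim|t|$. So the last term contributes at most
$$\|\Delta^{1/2}P_N\Lambda^{1/2}\|_F^2+2q\|\Delta^{1/2}P_N\|_F^2\lesssim\eta^2+\eta(|t|+\eta^2)\lesssim\eta_{2,m}.$$

*The case $k\ge3$.* Put $\varrho=2-2\cos t$. By Lemma 6(ii), the pair $\Lambda'=P\Lambda/\varrho$, $\Delta'=P\Delta/\varrho$ satisfies the hypotheses with $k-2$. Apply the induction hypothesis with $m+4$, and set
$$\Lambda^{(N)}=F_N^2+\varrho P_N\Lambda'^{(N)}P_N.$$
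Its error is $O(\eta_{k,m}+t^2\eta_{k-2,m+4})=O(\eta_{k,m})$. The last term contributes to the trace at most
$$2\varrho^2\operatorname{tr}\Lambda'^{(N)}\Delta'+O(|P_N-P|^2)\lesssim\eta_{2k,m}.$$
This proves (14).

By Section 3.2, the optimal pair satisfies the local hypotheses at every point of $\mathbb T$. Take $m=2$, a finite subcover, and a subordinate smooth partition $\sum\chi_i^2=1$. Combine the local approximations as $\sum((\chi_i)_N)^2\Lambda_i^{(N)}$. The errors $(\chi_i)_N-\chi_i$ decay faster than every power of $N$, so integrating (14) proves the assertion for $\Lambda$. Exchanging $\Lambda$ and $\Delta$ proves the rest. □

### 3.5. Mixed $\mathcal H_2/\mathcal H_\infty$ Controller Design

The approximate slack yields a controller, and the approximate multiplier yields a lower bound.

**Lemma 8.** *If the contact index $k$ is finite, then $U_N-J^o\lesssim\varepsilon_N$.*

*Proof.* By (3), $S_N^*S_N+W_N^*\Delta^{(N)}W_N\approx I$. The matrix Fejér–Riesz theorem gives a polynomial $H$ of degree $O(N)$, invertible in the closed disk, such that
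$$H^*H=S_N^*S_N+W_N^*\Delta^{(N)}W_N,\qquad\hat H(0)>0.$$

We claim that $H\approx I$. The function $H-H^{-*}=H^{-*}(H^*H-I)$ has squared $\mathcal L_2$ norm $O(\varepsilon_N)$. Its positive-frequency part is $H-\hat H(0)$, and its mean is $\hat H(0)-\hat H(0)^{-1}$. Hence $\|H-I\|_2^2\lesssim\varepsilon_N$. The Cauchy–Schwarz inequality on the coefficients gives $\|H-I\|_\infty\lesssim(N\varepsilon_N)^{1/2}=N^{-k}$.

The function $S_NH^{-1}$ is an analytic contraction. So
$$X'=(\Phi_{11}S_N+\Phi_{12}H)W'^{-1},\qquad W'=\Phi_{21}S_N+\Phi_{22}H,$$
is feasible. We have $X'\approx X$, $W'\approx W$, and
$$I-X'^*X'=(W_NW'^{-1})^*\Delta^{(N)}(W_NW'^{-1}).$$
Therefore
$$\operatorname{tr}\Lambda(I-X'^*X')\lesssim\operatorname{tr}\Lambda\Delta^{(N)}+|W_NW'^{-1}-I|^2.$$
By (6) and Lemma 7, $J(X')-J^o\lesssim\varepsilon_N$.

It remains to obtain a polynomial. With $K=(W^{-1})_N$,
$$W'^{-1}=\sum_{j=0}^2(I-KW')^jK+O(N^{-3k})$$
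uniformly, and $N^{-3k}\le\varepsilon_N$. Substitute this in $Q'=W_1X'W_2-R_0$, and replace each fixed rational function by its Fourier sum of degree $N$. This shows that $Q'$ is uniformly within $O(\varepsilon_N)$ of a trigonometric polynomial of degree $O(N)$. Remark 1 and the monotonicity of $U_N$ finish the proof. □

**Lemma 9.** *If the contact index $k$ is finite, then $J^o-L_N\lesssim\varepsilon_N$.*

*Proof.* Put $Y'=X_N\Lambda^{(N)}\approx X\Lambda$. Every contraction $X'$ satisfies $X_N^*X'+X'^*X_N\le X_N^*X_N+I$. Hence, uniformly over feasible $X'$,
$$2\langle Y',X'-X\rangle\le\int\operatorname{tr}\Lambda^{(N)}\big[(X_N-X)^*(X_N-X)+\Delta\big]\lesssim\varepsilon_N.\tag{15}$$

Define
$$\check V=V^o+AD^{-1}(X\Lambda-Y')E^{-1}B=V_0+AD^{-1}(Z^*-Y')E^{-1}B.$$
The first expression gives $\|\check V-V^o\|_2^2\lesssim\varepsilon_N$. Together with (5), it also gives $\langle\check V,V'-V^o\rangle=-\langle Y',X'-X\rangle$, where $V'$ is the closed loop of $X'$.

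In the second expression, $Z^*$ is antianalytic up to a rational function, and $Y'$ has degree $O(N)$. So, for a fixed integer $c$, the part of $\check V$ with frequencies at least $cN$ is geometrically small. Feasible closed loops are analytic and uniformly bounded. Therefore
$$\begin{aligned}\|\pi_{cN}V'\|_2^2&\ge2\langle\pi_{cN}\check V,V'\rangle-\|\check V\|_2^2\\&\ge J^o+2\langle\check V,V'-V^o\rangle-\|\check V-V^o\|_2^2-O(\varepsilon_N)\\&\ge J^o-O(\varepsilon_N),\end{aligned}$$
by (15). Minimize over $X'$ and use the monotonicity of $L_N$. □

We can now state the main result.

**Theorem 2.** *Consider a strictly feasible 4-block problem as in Section 2.2.*

*(a) With no assumption on the rank of $V_{12}$ or $V_{21}$, we have $L_N\le J^o\le U_N$ and $U_N-L_N=O(N^{-2})$.*

*(b) If the problem is regular and its contact index $k$ is finite, then*
$$U_N-J^o\ \asymp\ J^o-L_N\ \asymp\ \sum_{n\ge N}\|\hat Q^o(n)\|_F^2\ \asymp\ N^{-(2k+1)}.$$
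*The impulse responses of the minimizers for $U_N$ converge to that of $Q^o$ in $\ell_1$, with error $O(N^{-k})$.*

*(c) If the problem is regular and its contact index is infinite, then $Q^o$ is exponentially stable and $U_N-L_N=O(\rho^N)$ for some $\rho<1$.*

*Proof.* Part (a) is Lemma 1.

For (b), inequality (1), regularity, and the feasibility of $Q^o$ give
$$U_N-J^o\gtrsim e_N(Q^o)^2,\qquad J^o-L_N\ge e_N(V^o)^2.$$
In view of Lemmas 8 and 9, it remains to bound these two tails from below.

Consider $h=\operatorname{tr}E\Delta$. By Lemma 3, $h=\sum_j\max(-\tau_j,0)$, summed over the roots of $M$ with multiplicity. Thus $h$ is piecewise analytic and of class $C^{k-1}$. A root $at^k+\cdots$ contributes a jump $k!\,|a|$ to $h^{(k)}$, and roots of other orders contribute none. So $h^{(k)}$ has positive jumps $\beta_j$ at a nonempty finite set of distinct points $\theta_j$. Integration by parts gives
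$$2\pi\hat h(n)=(in)^{-k-1}\sum_j\beta_je^{-in\theta_j}+O(n^{-k-2}).$$
The mean of $|\sum_j\beta_je^{-in\theta_j}|^2$ over $N\le n<2N$ tends to $\sum_j\beta_j^2>0$. Hence $e_N(h)^2\gtrsim\varepsilon_N$.

For either $f=Q^o$ or $f=V^o$, the function $h$ is a quadratic expression in $f,f^*$ with rational coefficients. Replace $f$ and these coefficients by their Fourier sums of degree less than $N$. These sums are uniformly bounded, since $f\in\mathcal W$. We obtain $e_{cN}(h)\lesssim e_N(f)+\rho^N$ for a fixed integer $c$ and some $\rho<1$. Thus $e_N(f)^2\gtrsim\varepsilon_N$, as required.

By (1), the minimizer for $U_N$ is within $O(\varepsilon_N^{1/2})$ of $Q^o$ in $\mathcal H_2$. The $\ell_1$ bound follows from the Cauchy–Schwarz inequality, applied to the first $N$ coefficients and to each dyadic block of the tail.

For (c), there are no corners. By Theorem 1, $Q^o$ is analytic in a neighborhood of the closed disk, and Remark 1 gives the bound for $U_N$. For every feasible $V'$, (1) gives
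$$\|\pi_NV'\|_2^2\ge2\langle\pi_NV^o,V'\rangle-J^o\ge J^o-O(e_N(V^o)),$$
which gives the bound for $L_N$. □

Theorem 2 leads to a design procedure that needs no knowledge of $k$ or of the corners:

1. Choose $\epsilon>0$ and set $N=1$.
2. Compute $L_N$ and $U_N$, taking $U_N=\infty$ if its program is infeasible.
3. If $U_N-L_N\le\epsilon$, return the controller given by the minimizer for $U_N$. Otherwise double $N$ and return to step 2.

**Remark 2.** The returned controller is rational and internally stabilizing. It satisfies the $\mathcal H_\infty$ constraint, and its cost is certified to be within $\epsilon$ of $J^o$. The procedure stops with $N=O(\epsilon^{-1/2})$ in case (a), $N\asymp\epsilon^{-1/(2k+1)}$ in case (b), and $N=O(\log(1/\epsilon))$ in case (c). In particular, $N=O(\epsilon^{-1/3})$ for every strictly feasible regular problem.

## 4. A Simple Example

Every odd index occurs. Given an odd $k$, choose a real polynomial $p$ with
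$$|p(e^{i\theta})|^2=1+\tfrac12\cos^k\theta.$$
Let $q$ be the outer function with $|q|^2=\max(1,|p|^2)$ and $q(0)>0$. Let $g$ be the nonnegative-frequency part of $\bar qp$, which is a real polynomial. Consider the plant
$$\zeta_\infty=u,\qquad\zeta_2=u-gw_2,\qquad y=w_\infty+w_2.$$
Here $T(Q)=Q$ and $V(Q)=Q-g$, so the problem is regular and strictly feasible.

Put $Q^o=p/q$ and $\Lambda=|q|^2-1\ge0$. Then $|Q^o|\le1$ and $\Lambda(1-|Q^o|^2)=0$. Also $(1+\Lambda)Q^o-g=\bar qp-g$ is orthogonal to $\mathcal H_2$. These facts give (6), so $Q^o$ is optimal. Since $|Q^o|=\min(1,|p|)$, the contact index is $k$, with corners at $\theta=\pm\pi/2$. Both errors therefore have exact order $N^{-(2k+1)}$.

We can compare this with the method of [1]. Its modified constraint requires $|Q|\le1$ on the disk of radius $1/\delta$. By the Schwarz–Pick lemma,
$$1-|Q|^2\ge\tfrac12(1-\delta)(1-|Q(0)|)\quad\text{on }\mathbb T.$$
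Since $|Q^o(0)|<1$ and $\int\Lambda>0$, identity (6) gives
$$J(Q)-J^o\ge|Q(0)-Q^o(0)|^2+\tfrac12(1-\delta)(1-|Q(0)|)\int\Lambda\ \gtrsim\ 1-\delta.$$
Accuracy $\epsilon$ thus forces $1-\delta=O(\epsilon)$. The horizon prescribed by [1, Lemma 2] is then at least of order $\epsilon^{-1}\log(1/\epsilon)$. For $k=1$, the procedure of Section 3.5 stops at order $\epsilon^{-1/3}$.

## 5. Conclusions

For strictly feasible 4-block problems, two convex programs of horizon $N$ bracket the optimal cost within $O(N^{-2})$, without modifying the $\mathcal H_\infty$ constraint. For regular problems, the optimum has finitely many singular frequencies. Its contact index decides whether it is exponentially stable and, when it is not, gives the exact convergence exponent of both programs.

The constants depend on the plant and have not been made explicit, although the stopping test does not use them. The lower bounds on the errors apply to the two programs studied here, and not to controllers with freely placed poles. We do not know whether $N^{-2}$ is sharp when the $\mathcal H_2$ channel loses rank.
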